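# Dimension-free finite adaptability in multistage linear optimization with few uncertain constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** Finite adaptability replaces an arbitrary policy by a finite list of contingency plans. We ask how long this list must be in a robust linear problem with $T$ rounds of observation, continuous recourse, and $m$ uncertain constraints scaled to $[-1,1]$. The plans must match the completely adaptable cost and may violate the uncertain constraints by $\varepsilon$. Decisions and uncertainty range over arbitrary polytopes, and the recourse matrices may be uncertain. We show that the number of plans is bounded independently of all dimensions. For $T,m\ge2$ and small $\varepsilon$, the best such bound is a tower of $T-1$ exponentials whose top is $(\Theta(1/\varepsilon))^{m-1}$, up to a logarithmic factor. If the data of different rounds vary independently and their magnitudes sum to at most one, the tower collapses: the best bound valid for all horizons is $\exp(\tilde\Theta(m/\varepsilon^2))$. In both cases the plans come from one linear program. Under the Exponential Time Hypothesis, the tower cannot be avoided in the running time of any algorithm for the general problem.

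## I. INTRODUCTION

In multistage robust optimization, decisions may depend on the uncertainty observed so far. Optimizing over all such policies is hard already with two stages ([5], [20]). Bertsimas and Caramanis [6] proposed preparing $k$ contingency plans and letting the observations select among them. This gives a hierarchy between the static and the completely adaptable formulations, and raises the question of how far up one must go.

We study this question for the model

$$
\begin{aligned}
\min:\quad&\sup_{\omega\in\Omega}\ c^\top y(\omega)\\
\text{s.t.}:\quad&B(\omega)y(\omega)\le b(\omega),\quad y(\omega)\in Y,\qquad\forall\omega\in\Omega,
\end{aligned}\tag{I.1}
$$

where $\omega$ is revealed in $T$ rounds and $y(\cdot)$ is nonanticipative. The polytope $Y$ holds the certain constraints, including any linear dynamics. The matrix $B(\omega)$ has $m$ rows.

Proposition 6 of [6] treats two stages and two plans generated by a hyperplane. It identifies three quantities, any one of which makes that problem tractable when fixed: the dimension of the uncertainty, the number of variables, and $m$. The first two allow one to discretize $\Omega$ or $Y$. The third leaves both sets arbitrarily large. A long-horizon planning model with a few uncertain resource totals is of this kind. Our subject is what a small $m$ implies for the whole hierarchy and for any number of stages.

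Most work on the number of plans concerns two stages. Kedad-Sidhoum, Medvedev and Meunier [18] correct the convergence statement of [6]. Rezaei, Wei and Han [24] obtain the rate $O(k^{-1/\dim\Omega})$ for Lipschitz data under strict feasibility. The bounds of [15] and [19] for integer recourse also depend on the dimension. El Housni and Goyal [12] show that polynomially many plans can be of little use when $m$ is large. For multistage problems there are solution methods ([7], [14], [21], [22]), and approximation factors governed by the symmetry of $\Omega$ ([8]). We know of no earlier multistage bound for (I.1) that reaches arbitrary accuracy independently of the dimensions.

### Contributions and Paper Outline

We assume continuous recourse and $m\ge2$, scale the uncertain rows to $[-1,1]$, and allow them a small violation $\varepsilon$. Our results are as follows.

1. For $T\ge2$, a tower of $T-1$ exponentials with top $(O(1/\varepsilon))^{m-1}\log(1/\varepsilon)$ bounds the number of plans needed to match the completely adaptable cost.
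2. A tower of the same height, with top $(\Omega(1/\varepsilon))^{m-1}$, is necessary. The height grows with $T$ even for two uncertain constraints and a fixed $\varepsilon$.
3. For independent rounds of total magnitude at most one, $\exp(\tilde O(m/\varepsilon^2))$ plans suffice whatever the horizon, and $\exp(\Omega(m/\varepsilon^2))$ can be necessary.
4. The plans in (1) and (3) come from a single linear program. It has polynomial size for fixed $m$ and $\varepsilon$, provided that $T$ is fixed or the rounds are independent. Under the Exponential Time Hypothesis, neither the height nor the exponent $m-1$ in the running time for (1) can be reduced.

Section II defines the model. In Section III we prove (1) by discretizing the multipliers of the uncertain constraints. This removes one round at the price of exponentially many more constraints. In Section IV we prove (2) by reversing the trade: one added round replaces $M$ constraints by $O(\log M)$, with almost no loss. Section V proves (3), and Section VI proves (4).

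Several tools come from elsewhere. Passing between a vector constraint and its scalarizations is Blackwell's idea ([9]; see also [1]). Fixed points of a rounding map on a grid appear in deterministic calibration [17]. Section V uses the exponential potential [10], a split into predictable and unpredictable parts as in [23], and a martingale adversary in the manner of [3]. The construction in Section IV combines the disjunctive lifting of [4] with set systems like those behind identification codes [2]. Tower lower bounds on running time are known in model checking [13].

## II. DEFINITIONS

### A. Complete and Finite Adaptability

An *instance* has a decision $y=(y_0,\dots,y_T)\in Y$ and an uncertain parameter $\omega=(\omega_1,\dots,\omega_T)\in\Omega$, where $Y$ and $\Omega$ are nonempty polytopes. First $y_0$ is chosen. In round $t$, the value $\omega_t$ is revealed and then $y_t$ is chosen. The two-stage problem is the case $T=1$. The *rows* of the instance are the components of

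$$f(y,\omega)=B(\omega)y-b(\omega)\in\mathbb R^m,$$

where $B$ and $b$ are affine in $\omega$.

A *policy* is a map $\pi:\Omega\to Y$ whose component $\pi_t$ depends only on $\omega_{\le t}$. Its *plans* are the points of its range. Its *cost* is $\sup_\omega c^\top\pi(\omega)$, and its *violation* is $\sup_\omega\max_i f_i(\pi(\omega),\omega)$. A policy is *feasible* if its violation is at most zero, and an instance is feasible if it has such a policy.

Let $\mathrm{CompAdapt}$ be the infimal cost of a feasible policy, and let $\mathrm{Adapt}_k$ be the infimal cost of one with at most $k$ plans. By appending an upper bound on the cost to $y_0$, we may assume that the cost depends only on $y_0$.

### B. Counting Plans

An instance is *normalized* if $|f_i|\le1$ on $Y\times\Omega$ for all $i$. It is *stagewise independent* if $\Omega=\Omega_1\times\dots\times\Omega_T$ and

$$
f(y,\omega)=\sum_{t=1}^T f^t(y_{\le t},\omega_t),\qquad \|f^t\|_\infty\le w_t\ \text{ on }Y\times\Omega,\qquad\sum_t w_t\le1.\tag{II.2}
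$$

Here each $f^t$ is affine in each of its two arguments, and the weights $w_t$ are given. The set $Y$ may still couple all rounds.

A policy is *$\varepsilon$-optimal* if its cost is at most $\mathrm{CompAdapt}$ and its violation is at most $\varepsilon$. Let $K(T,m,\varepsilon)$ be the least $k$ such that every feasible normalized instance with $T$ rounds and $m$ rows has an $\varepsilon$-optimal policy with at most $k$ plans. Define $K_{\rm ind}(m,\varepsilon)$ in the same way over the feasible stagewise independent instances with $m$ rows and any number of rounds.

These quantities also govern the hierarchy with exact feasibility.

**Proposition 1:** Suppose some $\bar y\in Y$ satisfies $f(\bar y,\omega)\le-\tau\mathbf 1$ for all $\omega$, with $\tau>0$. If there is an $\varepsilon$-optimal policy with $k$ plans, then

$$\mathrm{Adapt}_k-\mathrm{CompAdapt}\le\frac{\varepsilon}{\varepsilon+\tau}\,\big(c^\top\bar y-\mathrm{CompAdapt}\big).$$

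PROOF. If $\pi$ is that policy, then $(\tau\pi+\varepsilon\bar y)/(\tau+\varepsilon)$ is feasible and has $k$ plans. □

Conversely, suppose a feasible normalized instance has no $k$-plan policy of violation at most $\varepsilon$. Minimizing a first-stage variable $x\in[0,2]$ subject to $f\le x\mathbf 1$ then gives $\mathrm{CompAdapt}=0$ and $\mathrm{Adapt}_k\ge\varepsilon$, although a static solution with slack one exists.

*Remark 1:* Our upper bounds on the number of plans remain valid if $y_0$ has integer components, since the proofs never average different values of $y_0$. For integer recourse no dimension-free bound exists. Take $y\in\{e_1,\dots,e_n\}$, $\Omega=\{\omega\in[0,1]^n:\sum_j\omega_j\le n/2\}$, and the single row $\omega^\top y-1/2$. This problem is feasible, but every policy with at most $n/2$ plans has violation $1/2$.

We write $\Delta_M$ for the probability simplex in $\mathbb R^M$, and $\log$ for $\log_2$. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$. Let $\log^*x$ be the least $j$ with $\exp_j(1)\ge x$.

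We use the minimax theorem in the following form [25]. On nonempty compact convex sets, $\min_u\max_v\varphi=\max_v\min_u\varphi$ whenever $\varphi$ is continuous and convex in $u$, and continuous and concave in $v$. It shows that one plan suffices when $m=1$, so we assume $m\ge2$.

## III. A DIMENSION-FREE UPPER BOUND

**Theorem 1:** There is an absolute constant $C_0$ such that for $T,m\ge2$ and $0<\varepsilon\le1/2$,

$$K(T,m,\varepsilon)\le\exp_{T-1}\!\big((C_0/\varepsilon)^{m-1}\log(1/\varepsilon)\big).$$

For each weighting of the rows, a single last-round decision satisfies the weighted constraint whatever $\omega_T$ is. We first show that finitely many mixtures of these decisions suffice to satisfy all rows approximately. We then use this to remove the rounds one at a time.

### A. Mixing over a Grid of Multipliers

Given $M\ge2$ and $\delta\in(0,1]$, let $n=\lceil M/\delta\rceil$. Let $N$ and $N'$ consist of the points of $\Delta_M$ whose coordinates are multiples of $1/n$ and of $1/n^2$, respectively. Then

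$$|N|=\binom{n+M-1}{M-1}\le(11/\delta)^{M-1},\qquad |N|\le|N'|\le(n+1)^{2M}.\tag{III.3}$$

**Lemma 1:** There is a continuous map $\lambda(\cdot)$ from $\Delta_M$ to the probability distributions on $N$ such that, for every $\mu\in\Delta_M$:

**(a)** Every $\nu$ in the support of $\lambda(\mu)$ has $\|\nu-\mu\|_1\le\delta$.

**(b)** Some $\mu'\in N'$ has $\|\mu-\mu'\|_1\le\delta$ and $\|\lambda(\mu)-\lambda(\mu')\|_1\le2\delta$.

PROOF. Let $S_j=\mu_1+\dots+\mu_j$, and let $\theta$ be uniform on $[0,1)$. Define $\lambda(\mu)$ as the law of the point of $N$ with partial sums $\lfloor nS_j+\theta\rfloor/n$. Each coordinate moves by less than $1/n$, which gives (a).

Using the same $\theta$ for two points gives

$$\|\lambda(\mu)-\lambda(\mu')\|_1\le2n\sum_j|S_j-S'_j|.$$

This proves continuity. For (b), round each $S_j$ down to a multiple of $1/n^2$. □

Put $\Lambda=\{\lambda(\mu'):\mu'\in N'\}$. For vectors $(a^\nu)_{\nu\in N}$ and a distribution $\lambda$ on $N$, write $a(\lambda)=\sum_\nu\lambda_\nu a^\nu$.

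**Lemma 2:** Suppose $a^\nu\in[-1,1]^M$ and $\langle\nu,a^\nu\rangle\le\gamma$ for all $\nu\in N$. Then some $\lambda\in\Lambda$ has $a(\lambda)\le(\gamma+3\delta)\mathbf 1$.

PROOF. By Kakutani's fixed point theorem, some $\mu$ maximizes $\langle\,\cdot\,,a(\lambda(\mu))\rangle$ over $\Delta_M$. By Lemma 1(a),

$$\max_i a(\lambda(\mu))_i=\sum_\nu\lambda(\mu)_\nu\langle\mu,a^\nu\rangle\le\gamma+\delta.$$

Passing to the point $\mu'$ of Lemma 1(b) changes each coordinate by at most $2\delta$. □

### B. Removing the Last Round

For the induction we allow *generalized rows*

$$g(y,\omega)=\max_\xi\{F(y,\omega,\xi):(\omega,\xi)\in\Xi\}.\tag{III.4}$$

Here $\Xi$ is a polytope projecting onto $\Omega$, and $F$ is affine in $y$ and affine in $(\omega,\xi)$. Such a function is convex in $y$, concave in $\omega$, and continuous and piecewise linear in each. The class is closed under nonnegative combinations, by giving each summand its own $\xi$. It is closed under maximization over $\omega_T$, by making $\omega_T$ part of $\xi$.

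Let $I$ be a normalized instance with $T\ge1$ rounds and generalized rows $g=(g_1,\dots,g_M)$. We define an instance $I'$ with $T-1$ rounds. Its uncertainty is $\omega'=\omega_{<T}$, ranging over the projection of $\Omega$. Its last decision consists of $y_{T-1}$ and one copy $y_T^\nu$ of $y_T$ for each $\nu\in N$, subject to

$$y^\nu:=(y_{<T},y_T^\nu)\in Y.$$

It has the same cost as $I$, and one row for each $\nu\in N$:

$$g'_\nu=\max\{\langle\nu,g(y^\nu,\omega)\rangle:\omega\in\Omega,\ \omega_{<T}=\omega'\}.\tag{III.5}$$

These rows have the form (III.4), and $I'$ is normalized.

**Lemma 3: (a)** Every feasible policy for $I$ yields a feasible policy for $I'$ of the same cost.

**(b)** Every policy for $I'$ with $k$ plans and violation at most $\gamma$ yields a policy for $I$ of the same cost, with at most $k|\Lambda|$ plans and violation at most $\gamma+3\delta$.

PROOF. **(a)** Let $\pi$ be feasible. Fix $\omega'$, and hence $y_{<T}=\pi_{<T}(\omega')$. Let $y$ range over the points of $Y$ extending $y_{<T}$, and $\omega$ over the points of $\Omega$ extending $\omega'$. Feasibility gives $\max_\omega\min_y\langle\nu,g(y,\omega)\rangle\le0$ for each $\nu$. The minimax theorem supplies a point $y^\nu$ with $g'_\nu\le0$, and this point depends only on $\omega'$.

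**(b)** Follow the policy for $I'$ through round $T-1$. This determines the points $y^\nu$. Once $\omega_T$ is revealed, put $a^\nu=g(y^\nu,\omega)$. By (III.5), $\langle\nu,a^\nu\rangle\le\gamma$.

Take $\lambda$ from Lemma 2 and implement $y=\sum_\nu\lambda_\nu y^\nu$. This point lies in $Y$ and agrees with the decisions already made. By convexity, $g(y,\omega)\le a(\lambda)$. It is determined by $\lambda$ and a plan of $I'$. □

PROOF OF THEOREM 1. Remove all $T$ rounds, using $\delta_s=2^{-s}\varepsilon/6$ in step $s=0,\dots,T-1$. What remains is a static problem with a compact feasible set. By Lemma 3(a) it is feasible, with value at most $\mathrm{CompAdapt}$. Start from an optimal point and apply Lemma 3(b) $T$ times. The resulting policy is $\varepsilon$-optimal, since $\sum_s3\delta_s\le\varepsilon$.

It remains to count. Let $M_s$ be the number of rows before step $s$, and put $n_s=\lceil M_s/\delta_s\rceil$ and $Q_s=(n_s+1)^{2M_s}$. By (III.3), $M_{s+1}\le Q_s$, and there are at most $Q_0\cdots Q_{T-1}$ plans.

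Let $A=(C_0/\varepsilon)^{m-1}\log(1/\varepsilon)$ and $A_s=\exp_s(A)$, with $C_0$ large. We claim that $Q_s\le A_s^{1/4}$ for $s\ge1$. We have $M_1\le(66/\varepsilon)^{m-1}$ and $n_1+1\le(66/\varepsilon)^m$. Since $m\le2^{m-1}$,

$$\log Q_1\le2m(66/\varepsilon)^{m-1}\log(66/\varepsilon)\le A/4.$$

If the claim holds for $s$, then $M_{s+1}\le A_s^{1/4}$. Also $1/\delta_{s+1}\le2^sA\le A_s^{1/4}$. Hence

$$\log Q_{s+1}\le2A_s^{1/4}\log A_s\le A_s/4,$$

which proves the claim. Finally, $Q_0\le Q_1$ and $A_s^2\le A_{s+1}$ give $Q_0\cdots Q_{T-1}\le A_{T-1}$. □

## IV. THE TOWER IS NECESSARY

**Theorem 2:** There is an absolute constant $c_0>0$ such that for $T,m\ge2$ and $0<\varepsilon\le c_0$,

$$K(T,m,\varepsilon)\ge\exp_{T-1}\!\big((c_0/\varepsilon)^{m-1}\big).$$

The proof shows that this many values of $y_1$ are needed even if all later decisions are completely adaptable. The instances have very large dimension, as is allowed for a bound that must hold in every dimension.

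### A. Trading Rows for Rounds

Let $I$ be an instance with rows $h_1,\dots,h_M$. Add one round, with uncertainty $\xi$ and decision $z$, so that the enlarged polytopes project onto $\Omega$ and $Y$. Replace the rows by new rows $h^+_i$. We call the result an *$\eta$-simulation* of $I$ if the following hold for every $(y,\omega)\in Y\times\Omega$, with $v=\max_jh_j(y,\omega)$:

- **(i)** For every admissible $\xi$, some admissible $z$ has $\max_ih_i^+\le v+\eta$.
- **(ii)** For some admissible $\xi$, every admissible $z$ has $\max_ih_i^+\ge v-\eta$.

To prove (i), it suffices to find, for each $\xi$ and each probability vector $\mu$, some $z$ with $\langle\mu,h^+\rangle\le v+\eta$. This follows from the minimax theorem.

Assume that $M\ge2$ and that the $h_j$ take values in $[0,1]$. Let $\hat Y$ and $\hat\Omega$ be the polyhedral cones generated by the points $\hat y=(1,y)$ and $\hat\omega=(1,\omega)$. Write $|x|$ for the first coordinate of a point $x$ in either cone. Each $h_j$ extends to a bilinear form $H_j$, with

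$$0\le H_j(x,x')\le|x|\,|x'|\quad\text{on }\hat Y\times\hat\Omega.$$

In both constructions below, the new uncertainty is a decomposition of the old:

$$\xi=(\xi^1,\dots,\xi^M)\in\hat\Omega^M,\qquad\sum_j\xi^j=\hat\omega.\tag{IV.6}$$

Put $p_j=|\xi^j|$. Then $\sum_jp_j=1$, and

$$0\le H_j(\hat y,\xi^j)\le\min\{p_j,\ h_j(y,\omega)\}.\tag{IV.7}$$

**Lemma 4:** For every integer $r\ge2$, the instance $I$ has a $(1/r)$-simulation with $6r^4\lceil\log M\rceil$ rows, all with values in $[0,1]$.

PROOF. Put $\kappa=\lceil\log M\rceil$, and consider words of length $r^2\kappa$ over $6r^2$ letters. The fraction of words agreeing with a given word in at least $\kappa$ positions is at most

$$\binom{r^2\kappa}{\kappa}(6r^2)^{-\kappa}\le(e/6)^\kappa<2^{-\kappa}.$$

So we can greedily choose $M$ words, any two of which agree in fewer than $\kappa$ positions.

Index the new rows by the $6r^4\kappa$ pairs $i=(\text{position},\text{letter})$. Word $j$ is then a set $S_j$ of $r^2\kappa$ indices. Let $\mu^j$ be the uniform distribution on $S_j$.

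The new decision consists of points $z^{ij}$ with

$$z^{ij}\in\hat Y,\qquad\hat y-z^{ij}\in\hat Y,\qquad\sum_i\mu^j_i|z^{ij}|\ge1-1/r\quad\text{for each }j.$$

The choice $z^{ij}=\hat y$ is always admissible. The new rows are

$$h_i^+=\sum_jH_j(z^{ij},\xi^j)\in[0,1].$$

For (ii), choose $j$ with $h_j(y,\omega)=v$. Put $\xi^j=\hat\omega$ and set the other parts to zero. Then

$$h_i^+=v-H_j(\hat y-z^{ij},\hat\omega)\ge v-(1-|z^{ij}|).$$

Averaging with $\mu^j$ gives $\langle\mu^j,h^+\rangle\ge v-1/r$.

For (i), fix $\xi$ and a distribution $\mu$ on the new rows. Let $u^j$ attain

$$\beta_j=\min\{\langle\mu,u\rangle:0\le u\le\mathbf 1,\ \langle\mu^j,u\rangle\ge1-1/r\}.$$

We claim that $\sum_{j\in R}\beta_j\le1$ whenever $|R|\le r$. For $j\in R$, delete from $S_j$ its intersections with the other sets indexed by $R$. This removes at most $r\kappa$ of its $r^2\kappa$ elements, so the indicator of the remainder is feasible in the definition of $\beta_j$. The remainders are disjoint, which proves the claim.

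Let $R$ index the $\min\{r,M\}$ largest of the $\beta_j$. By the claim, $\beta_j\le1/r$ for $j\notin R$. The decision $z^{ij}=u_i^j\hat y$ is admissible, and (IV.7) gives

$$\langle\mu,h^+\rangle=\sum_j\beta_jH_j(\hat y,\xi^j)\le\sum_{j\in R}\beta_jv+\frac1r\sum_{j\notin R}p_j\le v+\frac1r.\qquad\square$$

Lemma 4 preserves the range $[0,1]$, so it can be repeated any number of times with summable errors. The next lemma enlarges the range and is used only once.

**Lemma 5:** Suppose $\Delta_m$ contains points $\mu^1,\dots,\mu^M$ at pairwise $\ell_1$-distance at least $4/L$. Then $I$ has a $0$-simulation with $m$ rows, all with values in $[-L,L+1]$. Such points exist if $M\le(L/8)^{m-1}$.

PROOF. The new decision consists of vectors $u^j\in[-L,L]^m$ with $\langle\mu^j,u^j\rangle=0$. The new rows are

$$h_i^+=\sum_j\big(H_j(\hat y,\xi^j)+p_ju^j_i\big).$$

If $\xi^j=\hat\omega$, then $\langle\mu^j,h^+\rangle=h_j(y,\omega)$ for every decision. This gives (ii).

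For (i), fix $\mu\in\Delta_m$. Let $\mu^l$ be a nearest point of the list, and set $u^l=0$. For $j\ne l$ we have $\|\mu-\mu^j\|_1\ge2/L$. Put $P_j=\{i:\mu_i>\mu^j_i\}$ and

$$u^j=-L\big(\mathbf 1_{P_j}-\mu^j(P_j)\mathbf 1\big).$$

This vector is admissible, and $\langle\mu,u^j\rangle=-L\|\mu-\mu^j\|_1/2\le-1$. By (IV.7), each term $j\ne l$ of $\langle\mu,h^+\rangle$ is nonpositive, and term $l$ is at most $v$.

For the last statement, take a maximal $(4/L)$-separated subset of $\Delta_m$. The $\ell_1$-balls of radius $4/L$ around its points cover $\Delta_m$. Delete the last coordinate. The simplex then has volume $1/(m-1)!$, and each ball has volume at most $(8/L)^{m-1}/(m-1)!$. So the subset has at least $(L/8)^{m-1}$ points. □

### B. Repeating the Trade

**Proposition 2:** For every $\alpha\in(0,1/2]$ there is $c_\alpha>0$ with the following property. Let $T,m\ge2$, $0<\varepsilon\le c_\alpha$, and $a=(c_\alpha/\varepsilon)^{m-1}$. Let $I$ have one round and $M$ rows $h_j$ with values in $[0,1]$, where $2\le M\le4\exp_{T-2}(a)$. Then there is a normalized instance with $T$ rounds and $m$ rows, whose first round is that of $I$, such that:

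**(a)** If $\max_jh_j\le1/2$ after the first round, the decision-maker can ensure $f\le0$.

**(b)** If $\max_jh_j\ge1/2+\alpha$ after the first round, then against any policy some continuation of the uncertainty gives $\max_if_i\ge2\varepsilon$.

PROOF. Put

$$r=\lceil4/\alpha\rceil,\qquad r_s=2^sr,\qquad c_\alpha=\frac{\alpha}{64(2r)^6},\qquad L=\frac{\alpha}{8\varepsilon}\ge2.$$

Let $M_{T-1}=M$. For $s=T-2,\dots,1$, apply Lemma 4 with parameter $r_s$. This leaves $M_s=6r_s^4\lceil\log M_{s+1}\rceil$ rows.

We claim that $M_s\le r_s^6\exp_{s-1}(a)$. This holds for $s=T-1$. If it holds for $s+1$, then $a\ge1$ gives

$$\lceil\log M_{s+1}\rceil\le(8+6\log r_s)\exp_{s-1}(a).$$

Since $r_s\ge16$, we have $6(8+6\log r_s)\le r_s^2$, and the claim follows.

In particular $M_1\le(2r)^6a\le(L/8)^{m-1}$, so Lemma 5 applies. We obtain $T$ rounds in total and $m$ rows $h^*$. Define

$$f=\frac{h^*-(1/2+\alpha/4)\mathbf 1}{L+1}.$$

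This instance is normalized. The errors of the simulations sum to at most $1/r\le\alpha/4$. Applying (i) in each round proves (a). Applying (ii) in each round gives $\max_if_i\ge\alpha/(2L+2)\ge2\varepsilon$, which proves (b). □

PROOF OF THEOREM 2. Take $\alpha=1/4$, $c_0=c_{1/4}$, and $D=\lceil\exp_{T-2}(a)\rceil$. Apply Proposition 2 to the instance with zero cost, $y_1,\omega_1\in[0,1]^D$, and the $2D$ rows

$$\tfrac12\big(1\pm(y_{1,j}-\omega_{1,j})\big).$$

The choice $y_1=\omega_1$ makes all rows equal to $1/2$, so the resulting instance is feasible.

A point is at $\ell_\infty$-distance less than $1/2$ from at most one vertex of the cube. If a policy uses fewer than $2^D$ values of $y_1$, then at some vertex $\omega_1$ one of the rows is at least $3/4$. By part (b), the policy has violation at least $2\varepsilon$. Hence $K(T,m,\varepsilon)\ge2^D\ge\exp_{T-1}(a)$. □

## V. STAGEWISE INDEPENDENT UNCERTAINTY

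The constraints (IV.6) tie each round's uncertainty to the past. We now show that under (II.2) the number of plans stays bounded as the horizon grows.

**Theorem 3:** There are absolute constants $c_1,C_1>0$ such that for $m\ge2$ and $0<\varepsilon\le1/640$,

$$c_1\frac{m}{\varepsilon^2}\le\log K_{\rm ind}(m,\varepsilon)\le C_1\frac{m}{\varepsilon^2}\,\log m\,\log\frac m\varepsilon.$$

Sections V-A and V-B prove the upper bound, and Section V-C proves the lower bound.

### A. A Static Problem on a Tree of Multipliers

Put

$$\eta=\frac{\varepsilon}{2\lceil\ln m\rceil},\qquad\beta=\frac{\varepsilon\eta}4,\qquad\delta=\frac{\beta^2}{54}.$$

Take $N$, $N'$ and $\Lambda$ from Section III-A with $M=m$.

Divide the rounds from left to right into $J$ consecutive blocks. Make each block as long as possible, subject to its rounds *other than the first* having total weight at most $\beta$. For each block but the last, those rounds together with the first round of the next block weigh more than $\beta$. These groups are disjoint, so $J\le1+1/\beta\le2/\beta$.

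Let $F^l$ be the sum of the $f^t$ in block $l$. Let $y_{[l]}$ denote the decisions through block $l$, with $y_{[0]}=y_0$.

For each word $v\in N^l$, $0\le l\le J$, introduce a value $y^v$ of $y_{[l]}$ and a vector $\zeta^v\in[-1,1]^m$. The vector $\zeta^v$ is an allowance for the remaining blocks. We require $y^{v\nu}$ to extend $y^v$. Consider the static robust problem

$$
\begin{aligned}
\min:\quad&c^\top y^\emptyset\\
\text{s.t.}:\quad&\langle\nu,\ F^l(y^{v\nu},\omega)+\zeta^{v\nu}-\zeta^v\rangle\le0,&&\forall\, l,\ v\in N^{l-1},\ \nu\in N,\ \omega\in\Omega,\\
&y^v\in Y,\quad\zeta^v=0,&&\forall\, v\in N^J,\\
&\zeta^\emptyset\le0.
\end{aligned}\tag{V.8}
$$

**Lemma 6:** For a feasible stagewise independent instance, problem (V.8) is feasible and has value at most $\mathrm{CompAdapt}$.

PROOF. Put $\mathcal C_J=Y\times\{0\}$. Let $\mathcal C_{l-1}$ consist of the pairs $(y,\zeta)$, with $\zeta\in[-1,1]^m$, that have the following property. For every $\omega$ there is $(y',\zeta')\in\mathcal C_l$ such that $y'$ extends $y$ and

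$$F^l(y',\omega)+\zeta'\le\zeta.\tag{V.9}$$

By induction, each $\mathcal C_{l-1}$ is an intersection of projections of compact convex sets. Hence it is compact and convex.

Let $\pi$ be feasible. Define $\zeta_l(\bar\omega)$ as the componentwise supremum of $\sum_{j>l}F^j(\pi(\omega),\omega)$ over all $\omega$ that agree with $\bar\omega$ through block $l$. We claim that

$$(\pi_{[l]}(\bar\omega),\zeta_l(\bar\omega))\in\mathcal C_l\quad\text{for all }\bar\omega.$$

This is clear for $l=J$. To pass from $l$ to $l-1$, take any $\omega$. Let $\tilde\omega$ agree with $\bar\omega$ through block $l-1$ and with $\omega$ afterwards. It lies in $\Omega$ because $\Omega$ is a product. Since $F^l$ involves only the uncertainty of block $l$, the pair $(\pi_{[l]}(\tilde\omega),\zeta_l(\tilde\omega))$ satisfies (V.9). This proves the claim.

Place $(\pi_0,\zeta_0)\in\mathcal C_0$ at the root. Feasibility of $\pi$ gives $\zeta_0\le0$. Given $(y^v,\zeta^v)\in\mathcal C_{l-1}$ and $\nu\in N$, apply the minimax theorem to

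$$\langle\nu,F^l(y',\omega)+\zeta'-\zeta^v\rangle,$$

with $(y',\zeta')$ ranging over the elements of $\mathcal C_l$ that extend $y^v$. By (V.9), one such pair makes this expression nonpositive for all $\omega$. Place it at $v\nu$. Continuing down the tree gives a solution of (V.8) with the cost of $\pi$. □

### B. Selecting a Plan

The policy fixes all decisions of a block after seeing only its first observation. It therefore needs a version of Lemma 2 that tolerates a small unseen term. Let

$$\Phi(E)=\eta\ln\sum_{i=1}^me^{E_i/\eta}.$$

This function is convex and at least $\max_iE_i$. Its gradient lies in $\Delta_m$. Its Hessian is $1/\eta$ times a covariance form, so

$$\|\nabla\Phi(E)-\nabla\Phi(E')\|_1\le\|E-E'\|_\infty/\eta.$$

**Lemma 7:** Given $E\in\mathbb R^m$ and vectors $a^\nu\in[-3,3]^m$, $\nu\in N$, there is $\lambda\in\Lambda$ such that

$$\Phi\big(E+a(\lambda)+u(\lambda)\big)\le\Phi(E)+\beta^2/\eta$$

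for all vectors $u^\nu$ satisfying $\|u^\nu\|_\infty\le\beta$, $\|a^\nu+u^\nu\|_\infty\le3$ and $\langle\nu,a^\nu+u^\nu\rangle\le0$.

PROOF. The map $G(\mu)=\nabla\Phi(E+a(\lambda(\mu)))$ has a fixed point by Brouwer's theorem. Rounding it by Lemma 1(b) gives $\mu'\in N'$ with

$$\|G(\mu')-\mu'\|_1\le6\delta/\eta+\delta\le7\delta/\eta.$$

Choose any $\mu'\in N'$ for which this residual is at most $8\delta/\eta$. Put $\lambda=\lambda(\mu')$ and $\mu=G(\mu')$.

Convexity gives $\Phi(E+a(\lambda))\le\Phi(E)+\langle\mu,a(\lambda)\rangle$. Hoeffding's lemma states that $\ln\mathbb Ee^X\le\mathbb EX+\rho^2/2$ when $|X|\le\rho$. It gives

$$\Phi(E+a(\lambda)+u(\lambda))-\Phi(E+a(\lambda))=\eta\ln\sum_i\mu_ie^{u(\lambda)_i/\eta}\le\langle\mu,u(\lambda)\rangle+\frac{\beta^2}{2\eta}.$$

Every $\nu$ in the support of $\lambda$ has $\|\nu-\mu\|_1\le9\delta/\eta$. Hence

$$\langle\mu,a(\lambda)+u(\lambda)\rangle\le27\delta/\eta=\beta^2/(2\eta).$$

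Adding the three inequalities completes the proof. □

PROOF OF THE UPPER BOUND. Take an optimal solution of (V.8). The policy chooses $\lambda^1,\dots,\lambda^J\in\Lambda$ in turn. Let $(y_{[l]},\zeta_l)$ be the average of $(y^v,\zeta^v)$ over $v\in N^l$ under the product distribution $\lambda^1\otimes\dots\otimes\lambda^l$. These decisions extend one another, and $y_{[J]}\in Y$. Put

$$E_l=\sum_{j\le l}F^j(y_{[j]},\omega)+\zeta_l-\zeta_0.$$

Let $t$ be the first round of block $l$. For each $\nu$, let $(\bar y^\nu,\bar\zeta^\nu)$ be the average of $(y^{v\nu},\zeta^{v\nu})$ over $v\in N^{l-1}$. Define

$$a^\nu=f^t(\bar y^\nu,\omega_t)+\bar\zeta^\nu-\zeta_{l-1},\qquad u^\nu=F^l(\bar y^\nu,\omega)-f^t(\bar y^\nu,\omega_t).$$

After $\omega_t$ is revealed, $E_{l-1}$ and the $a^\nu$ are known. Choose $\lambda^l$ from them by Lemma 7. The required norm bounds follow from (II.2) and the choice of blocks. Averaging the constraints of (V.8) gives $\langle\nu,a^\nu+u^\nu\rangle\le0$.

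Since $F^l$ is affine in $y$, we have $E_l=E_{l-1}+a(\lambda^l)+u(\lambda^l)$. Also $E_0=0$ and $E_J=f-\zeta_0\ge f$. Therefore

$$\max_if_i\le\Phi(E_J)\le\eta\ln m+J\beta^2/\eta\le\varepsilon.$$

By Lemma 6 the policy is $\varepsilon$-optimal. It has at most $|\Lambda|^J$ plans, where $J\le16\lceil\ln m\rceil/\varepsilon^2$ and $\log|\Lambda|=O(m\log(m/\varepsilon))$. □

### C. A Matching Example

PROOF OF THE LOWER BOUND. Let $s$ be the largest even integer at most $1/(320\varepsilon)$. Put $T=s^2/2$ and $D=\lfloor m/2\rfloor$. Let $Z^1,\dots,Z^D$ be independent simple random walks, started at $0$ and stopped at $\pm s$. Define a martingale in $\Delta_m$ by

$$\mu_{t,2j-1}=\frac{1+Z_t^j/s}{2D},\qquad\mu_{t,2j}=\frac{1-Z^j_t/s}{2D},$$

with last coordinate zero if $m$ is odd. Let $\Sigma$ be its finite set of possible values.

The instance has zero cost and $T$ identical rounds. In each round the uncertainty is a distribution $p$ on $\Sigma$. The decision consists of $q\in\Delta_m$ and, for each $\sigma\in\Sigma$, a number $d_\sigma$ with $\|q-\sigma\|_1\le d_\sigma\le2$ and a vector $u^\sigma\in[-1,1]^m$. Put

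$$f_i^t=\frac1{4T}\sum_\sigma p_\sigma\big(d_\sigma+u_i^\sigma-\langle\sigma,u^\sigma\rangle\big).$$

Then (II.2) holds with $w_t=1/T$.

For any $\mu\in\Delta_m$, the choice $q=\mu$, $d_\sigma=\|\mu-\sigma\|_1$ and $u^\sigma=-\operatorname{sign}(\mu-\sigma)$ gives $\langle\mu,f^t\rangle=0$. By the minimax theorem, each $p$ has a response with $f^t\le0$. So the instance is feasible.

Consider a policy with $k$ plans and violation at most $\varepsilon$. Let $\omega_t$ be the point mass at $\mu_t$. Then $f^t$ is determined by the walks up to time $t$, and the martingale property gives

$$\varepsilon\ge\mathbb E\langle\mu_T,f\rangle=\sum_t\mathbb E\langle\mu_t,f^t\rangle\ge\frac1{4T}\sum_t\mathbb E\|q_t-\mu_t\|_1.$$

Let $\hat Z_t^j$ be an integer nearest to $sD(q_{t,2j-1}-q_{t,2j})$. It is a function of the plan. Rounding at most doubles the distance to the integer $Z^j_t$, so

$$\sum_{t,j}\mathbb E|Z_t^j-\hat Z_t^j|\le2sD\cdot4T\varepsilon\le DT/40.$$

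We now compare entropies, measured in bits. A walk has stopped by time $T$ with probability at most $T/s^2=1/2$. Each step before stopping is a fresh fair bit, so $\mathrm H(Z)\ge DT/2$.

For an integer random variable $W$, Gibbs' inequality with weights proportional to $2^{-4|w|}$ gives

$$\mathrm H(W)\le4\,\mathbb E|W|+\log(17/15)\le4\,\mathbb E|W|+1/5.$$

The plan and the differences $Z^j_t-\hat Z^j_t$ determine $Z$. Hence

$$DT/2\le\log k+DT/10+DT/5.$$

It follows that $\log k\ge DT/5=\Omega(m/\varepsilon^2)$. □

## VI. COMPLEXITY

In this section the data and $\varepsilon$ are rational, the polytopes are given by inequalities, and $|I|$ is the encoding length of an instance. Let GAP be the problem of distinguishing feasible normalized instances from those in which every policy has violation greater than $\varepsilon$.

**Theorem 4: (a)** In the setting of Theorem 1 or of Theorem 3, let $\bar K$ be the stated upper bound on the number of plans. An $\varepsilon$-optimal policy with at most $\bar K$ plans can be computed from one linear program, in time polynomial in $\bar K$ and $|I|$. It can be executed in time polynomial in these quantities and the length of the observations. The same program decides GAP.

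**(b)** Fix $T,m\ge2$ and $0<p<m-1$. Under the Exponential Time Hypothesis, GAP cannot be decided in time $\exp_{T-1}(\varepsilon^{-p})\,|I|^{O(1)}$.

**(c)** For $m=2$ and some fixed $\varepsilon>0$, GAP is coNP-hard on instances with $T\le\log^*|I|+2$.

By (a), GAP is solvable in polynomial time for fixed $m$ and $\varepsilon$ when $T\le\log^*|I|-C$, for a constant $C$ depending on $m$ and $\varepsilon$. Thus (c) locates the onset of hardness to within a constant number of rounds. For stagewise independent instances, (a) places no restriction on $T$.

We use two published results. First, the Exponential Time Hypothesis implies that 3SAT with $s$ clauses cannot be decided in time $2^{o(s)}$ ([16]). Second, by Dinur's theorem [11], such a formula can be transformed in polynomial time into a 3SAT formula with $D\le s(\log s)^{O(1)}$ clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, no assignment satisfies more than $(1-\alpha_0)D$ of the new clauses, where $\alpha_0\in(0,1)$ is a rational constant.

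PROOF. **(a)** In the proof of Theorem 1, step $s$ multiplies the length of the description by a fixed polynomial in $Q_s$. The final rows have the form (III.4) with no $\omega$ left, so they are robust linear constraints over polytopes. Linear programming duality turns the final problem into a linear program of the stated size. The same holds for (V.8).

This program is feasible whenever the instance is. Conversely, any feasible point yields a policy of violation at most $\varepsilon$. So the program decides GAP.

To execute the first policy, evaluate the vectors $a^\nu$ by linear programming and search $\Lambda$. To execute the second, search $N'$ for a small residual in Lemma 7. The margin between $7\delta/\eta$ and $8\delta/\eta$ allows the exponentials to be evaluated approximately.

**(b)** Given a formula produced by Dinur's theorem, let $\omega$ range over the cube of fractional assignments. Let $\ell(\omega)$, equal to $\omega_j$ or $1-\omega_j$, be the value of a literal $\ell$. Take one variable $y_C$ per clause, with

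$$Y=\Big\{y\in[0,1]^D:\sum_Cy_C\le(1-\alpha_0)D\Big\}.$$

For each literal $\ell$ of each clause $C$, take the row $(1+\ell(\omega)-y_C)/2$. There are $M\le3D$ rows.

Suppose the formula is unsatisfiable, and put $y_C=\max_{\ell\in C}\ell(\omega)$. The sum of these values is convex in $\omega$ and is at most $(1-\alpha_0)D$ at every vertex. So $y\in Y$, and all rows are at most $1/2$.

Suppose instead that $\omega$ is a satisfying assignment. Every $y\in Y$ has some $y_C\le1-\alpha_0$, so some row is at least $1/2+\alpha_0/2$.

Apply Proposition 2 with $\alpha=\alpha_0/2$, choosing $\varepsilon\le c_\alpha/m$ so that

$$M\le\exp_{T-2}\!\big((c_\alpha/(m\varepsilon))^{m-1}\big).\tag{VI.10}$$

The resulting instance is feasible if the formula is unsatisfiable. Otherwise every policy has violation at least $2\varepsilon$.

The construction is effective. The words in Lemma 4 can be chosen one letter at a time by the method of conditional expectations, since the relevant probabilities are binomial tails. Under (VI.10), the induction in Proposition 2 gives $M_1\le(L/(8m))^{m-1}$. The points in Lemma 5 can then be taken from the grid in $\Delta_m$ with denominator $\lfloor L/2\rfloor$, which has at least $(L/(2m))^{m-1}$ points. Each simulation multiplies the size by a fixed polynomial in the old and new numbers of rows, and in the encoding length of $\varepsilon$.

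For fixed $T$ and $m$, let $1/\varepsilon$ be the least integer meeting these requirements. The reduction takes polynomial time, and $\varepsilon^{-(m-1)}$ is at most a constant times the $(T-2)$-fold iterated logarithm of $M$, for large $M$. Since $p<m-1$, it follows that $\exp_{T-2}(\varepsilon^{-p})\le M^{1-\gamma}$ for some $\gamma>0$. An algorithm as in (b) would therefore decide 3SAT in time $2^{o(s)}$.

**(c)** Use the same reduction with $m=2$, $\varepsilon=c_\alpha/2$ and $T=\log^*M+2$. Then (VI.10) holds. For large $M$, every level after the first has at most $(\log M)^2$ rows. The size and construction time are thus $M^{O(1)}(\log M)^{O(T)}=M^{O(1)}$. Finally, $|I|\ge M$ gives $T\le\log^*|I|+2$. □

## VII. CONCLUSION

With continuous recourse, the number of plans needed for a given normalized accuracy is bounded in terms of the number of uncertain constraints and the number of rounds alone. In general a round can be exchanged for an exponential in the number of constraints, in either direction. This produces a tower in the number of plans and, under the Exponential Time Hypothesis, in the running time. With stagewise independent data the tower disappears, and the number of plans is bounded uniformly in the horizon.

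Logarithmic gaps remain at the top of the tower and in the exponent of Theorem 3. We also leave open whether a bound uniform in the horizon holds when the rounds are linked only by a few budget constraints.
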